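\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbf Z}
\newcommand{\X}{\mathbf X}
\newcommand{\A}{\mathbf A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pinf}{\wp_{\mathrm{inf}}(\Z)}
\newcommand{\ov}{\overline}

\title{The Topology of Information in Static Teams\\ and a Measurable Version of Vorob'ev's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study static teams of finitely many decision makers, each of whom observes some coordinates of a state in a finite product of Polish spaces. We call a prior \emph{ranked} if the types can be measurably ranked so that each type identifies the types that may occur below it, and considers it possible that they all occur together. We prove that a prior is ranked if and only if every non-signaling law of the state and of actions in compact metric spaces is generated by decision rules and a public signal. This extends Vorob'ev's theorem from finitely many types to arbitrary priors. When the coordinate spaces have no isolated points, the ranked priors are exactly those at which convergence in Hellwig's topology of information preserves decentralization. They are then also exactly the priors at which the value is continuous for all bounded continuous payoffs and is attained for all bounded measurable payoffs that are continuous in the actions. If, in addition, two decision makers observe incomparable sets of coordinates, then at a generic prior the first of these two properties holds and the second fails.
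\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a state $z=(z_t)_{t\in R}$ with finitely many coordinates, each lying in a Polish space, and let $\mu$ be its law. There are $N$ decision makers. Decision maker $i$ observes the coordinates in a nonempty set $S_i\subset R$ and chooses an action in a compact metric space. Her observation $x_i$ is her \emph{type}. The decision makers may be members of a team, or one person at different dates who forgets part of what she has seen. Actions do not affect the state and are not observed. A joint law of the state and the actions is \emph{decentralized} if each action is a function of the corresponding type and of a public signal independent of the state.

Suppose that priors $\mu_n$ converge to $\mu$, and that decentralized laws under $\mu_n$ converge to a law $\lambda$. Is $\lambda$ decentralized under $\mu$? A positive answer gives both the existence of optimal decision rules and the continuity of the value. Weak convergence of the priors is not enough, and \citet{hellwig} introduced the topology of information for this reason. \citet{bg} proved that conditional independence survives limits in that topology, which settles the question for a decision maker with perfect recall. They treat several decision makers under density assumptions, and they close by asking how the topology can be used in problems with or without memory.

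We determine exactly where the answer is positive in the model above. Call $\mu$ \emph{ranked} if each type can be measurably assigned a natural number, its rank, so that almost surely:
\begin{enumerate}
\item the $N$ realized types have distinct ranks;
\item on the event that $j$ has lower rank than $i$, the type of $j$ is a function of the type of $i$;
\item each type gives positive probability to the event that all those who may rank below it do so simultaneously.
\end{enumerate}
Perfect recall is the case of constant ranks. In general the order depends on the state, and a decision maker need not know her position in it.

Suppose that the coordinate spaces have no isolated points. Theorem \ref{thm:main} states that decentralization is preserved along all sequences converging to $\mu$ in the topology of information if and only if $\mu$ is ranked. The same condition is necessary and sufficient for the maximum theorem at $\mu$. By this we mean that the value is continuous at $\mu$ for every bounded continuous payoff, and is attained for every bounded measurable payoff that is continuous in the actions.

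The main step is a theorem of measure theory. A law is \emph{non-signaling} if the actions of each coalition reveal nothing about the state beyond the types of its members. Theorem \ref{thm:vorobev} states, for arbitrary Polish spaces, that all non-signaling laws are decentralized if and only if $\mu$ is ranked. We assume no densities and no atoms. The work lies in the ``only if'' part, where the atoms required by the second condition above have to be produced from the absence of a gap between two sets of laws.

\subsection{Previous Work}

The continuity problem goes back to \citet{jordan} for one decision maker and to \citet{mw} for games. For a filtration with finitely many dates, \citet{bbbe} showed that Hellwig's topology coincides with several other adapted topologies, including the one that makes optimal stopping values continuous. For teams, \citet{gybl} prove existence under density assumptions, and \citet{hy} prove continuity of the value in total variation and semicontinuity under weak convergence. \citet{bmv} construct a topology on information structures for belief-invariant correlated equilibria. These works do not describe the priors at which the topology of information suffices for a team.

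A non-signaling law need not be decentralized. The standard example is that of \citet{pr}. The distinction appears in game theory in \citet{forges06} and \citet{lrs}, and in control in \citet{ab}; see \citet{sy} for a survey. The idea of placing a correlation device inside the types, which we use in Lemma \ref{lem:limits}, is familiar from \citet{liu}.

When $\mu$ has finite support, a non-signaling law is a consistent family of marginals indexed by the type profiles. \citet{vorobev} proved that all such families have a joint extension if and only if the profiles form what is now called an acyclic hypergraph; see also \citet{bfmy}. With a continuum of types, absence of cycles is not sufficient (Example \ref{exm:rot}). The obstacle is one of measurability, like those found for Bayesian equilibria by \citet{simon} and \citet{hl}. For two decision makers, our condition is a variant of the numbered limb systems that \citet{hw} introduced to study extreme doubly stochastic measures.

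Our proof of sufficiency is Vorob'ev's sequential construction, carried out measurably. The proof of necessity uses parity constraints, whose cohomological meaning in the finite case is explained by \citet{amb}. It builds the ranking by a search modeled on those for chordal graphs \citep{ty}. To our knowledge, the characterization for general priors is new, as is the argument that produces atoms (Lemmas \ref{lem:two} and \ref{lem:root}).

\subsection{Outline of the Paper}

Section \ref{sec:prelim} collects definitions and known results. Section \ref{sec:ranked} motivates and defines ranked priors. Section \ref{sec:main} contains the two main theorems. In Section \ref{sec:top} we describe generic priors. Section \ref{sec:relation} gives consequences for games and for sums of functions, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\subsection{Notation}

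For a Polish space $\mathbf Y$, we write $\wp(\mathbf Y)$ for its Borel probability measures with the weak topology, and $C_b(\mathbf Y)$ for its bounded continuous functions. The set $R$ is finite, each $\Z_t$ is Polish, $\Z_S=\prod_{t\in S}\Z_t$ and $\Z=\Z_R$. The type of $i$ is $x_i=z_{S_i}\in\X_i:=\Z_{S_i}$. For a coalition $I\subset\{1,\dots,N\}$ we put $x_I=(x_i)_{i\in I}\in\X_I:=\prod_{i\in I}\X_i$, and $\mu_I$ denotes the law of $x_I$. Action spaces $\A_i$ are always nonempty, compact and metric, with $\A_I=\prod_{i\in I}\A_i$ and $\A=\prod_i\A_i$. A \emph{bit} is an element of $\{0,1\}$, and bits are added modulo $2$.

\section{Preliminaries}\label{sec:prelim}

For $S\subset R$ and $\mu\in\wp(\Z)$, let $\psi_S(\mu)\in\wp(\Z_S\times\wp(\Z_{R\setminus S}))$ be the law under $\mu$ of the pair $\big(z_S,\mu(dz_{R\setminus S}\mid z_S)\big)$. The coarsest topology that makes $\psi_S$ continuous is the topology of information for the splitting $\Z_S\times\Z_{R\setminus S}$. We let $\Pinf$ denote $\wp(\Z)$ with the coarsest topology that makes all the maps $\psi_S$ continuous. It is metrizable and refines the weak topology.

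\begin{lemma}[{\citealp[Theorem 4.5]{bg}}]\label{lem:bg}
Let $\mathbf Y$ be Polish, and let $\lambda_n\to\lambda$ in $\wp(\Z\times\mathbf Y)$. Let $\mu_n$ and $\mu$ be the marginals on $\Z$, and suppose that $\psi_S(\mu_n)\to\psi_S(\mu)$. If $y$ and $z$ are conditionally independent given $z_S$ under each $\lambda_n$, then they are so under $\lambda$.
\end{lemma}

We verify convergence by the following criterion.

\begin{lemma}\label{lem:crit}
Let $z^n\to z$ almost surely in $\Z$. Suppose that $\E[f(z)\mid z^n_S]\to\E[f(z)\mid z_S]$ in probability for all $S\subset R$ and $f\in C_b(\Z)$. Then the laws of $z^n$ converge to the law of $z$ in $\Pinf$.
\end{lemma}
\begin{proof}
Since $f(z^n)\to f(z)$ in $L^1$, the sequence $\E[f(z^n)\mid z^n_S]$ has the same limit. Let $f$ run through a countable convergence-determining family. Then the pair that defines $\psi_S$ converges in probability, and hence in law.
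\end{proof}

We also use the following standard fact, which we call \emph{approximation by regular maps}. Given a Borel probability on a Polish space, every Borel map into a compact metric space is a limit in probability of finite-valued Borel maps that are continuous almost everywhere. It holds because the sets with null boundary form an algebra that generates the Borel sets.

\subsection{Decentralized and Non-Signaling Laws}

A \emph{pure profile} is a family $\gamma$ of Borel maps $\gamma_i:\X_i\to\A_i$, and we write $\gamma(z)=(\gamma_i(x_i))_i$. Let $\lambda\in\wp(\Z\times\A)$ have marginal $\mu$ on $\Z$.

We say that $\lambda$ is \emph{decentralized}, and write $\lambda\in\cD(\mu)$, if it is the law of $\big(z,(\gamma_i(x_i,\omega))_i\big)$ for Borel maps $\gamma_i$ and a uniform random variable $\omega$ independent of $z$. This includes the laws generated by private randomization.

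We say that $\lambda$ is \emph{non-signaling}, and write $\lambda\in\cN(\mu)$, if $a_I$ and $z$ are conditionally independent given $x_I$ for every coalition $I$. Clearly $\cD(\mu)\subset\cN(\mu)$.

A \emph{payoff} is a bounded Borel function $u$ on $\Z\times\A$ that is continuous in $a$. A \emph{continuous payoff} is one that is jointly continuous. Put
\[
v(u,\mu)=\sup_{\lambda\in\cD(\mu)}\int u\,d\lambda,\qquad v^*(u,\mu)=\sup_{\lambda\in\cN(\mu)}\int u\,d\lambda .
\]
By Fubini's theorem, $v(u,\mu)$ is also the supremum over pure profiles, and it is attained by a pure profile whenever it is attained in $\cD(\mu)$.

\section{Ranked Priors}\label{sec:ranked}

\subsection{Motivation}

The first example shows that the topology of information can fail for a team, although it works for each member separately.

\begin{example}\label{exm:pr}
Let $\Z_1=\Z_2=[0,1]$ and $S_i=\{i\}$, with bits as actions. Let $b_1,b_2,s_1$ be independent fair bits, and put $s_2=s_1+b_1b_2$, as in \citet{pr}. Let $\mu$ be the law of $(b_1,b_2)$, and let $\mu_n$ be the law of the vector with coordinates $z^n_i=|b_i-s_i/(n+2)|$. The pair $(b_i,s_i)$ says nothing about the other bit $b_j$, so $\mu_n\to\mu$ in $\Pinf$ by Lemma \ref{lem:crit}.

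Under $\mu_n$, decision maker $i$ can play $a_i=s_i$. The limit law satisfies $a_1+a_2=z_1z_2$ almost surely. No law in $\cD(\mu)$ does so, because the four equations $\gamma_1(z_1)+\gamma_2(z_2)=z_1z_2$ add up to $0=1$.\hfill$\Box$
\end{example}

There the four types form a cycle. The next example has no cycle.

\begin{example}\label{exm:rot}
Let $x_1$ be uniform on the circle $\mathbb R/\mathbb Z$. Let $x_2=x_1+\varepsilon\alpha$, where $\alpha$ is irrational and $\varepsilon$ is an independent fair bit. Given the types, let $(a_1,a_2)$ be uniform on the two pairs of bits with $a_1+a_2=\varepsilon$. This law is non-signaling. If it were decentralized, some pure profile would satisfy $\gamma_1(x)=\gamma_2(x)$ and $\gamma_1(x+\alpha)=\gamma_1(x)+1$ almost everywhere. Then $\gamma_1$ would be invariant under the ergodic rotation by $2\alpha$, and hence constant, a contradiction.\hfill$\Box$
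\end{example}

\subsection{Rankings of Types}

Given Borel maps $r_i:\X_i\to\{0,1,2,\dots\}$, write $j\prec i$ for the event $r_j(x_j)<r_i(x_i)$, and put
\[
J_i(x)=\{j:\ \mu(j\prec i\mid x_i=x)>0\}.
\]

\begin{definition}[Ranked prior]\label{def:ranked}
The prior $\mu$ is \emph{ranked} if the maps $r_i$ can be chosen so that:
\begin{enumerate}
\item[(R1)] for $i\ne j$, almost surely $j\prec i$ or $i\prec j$;
\item[(R2)] for $i\neq j$, there is a Borel map $c_{ij}:\X_i\to\X_j$ with $x_j=c_{ij}(x_i)$ almost surely on $\{j\prec i\}$;
\item[(R3)] for each $i$ and $\mu_i$-almost every $x$, we have $\mu\big(j\prec i\text{ for all }j\in J_i(x)\mid x_i=x\big)>0$.
\end{enumerate}
\end{definition}

When $N=2$, condition (R3) holds automatically.

\begin{example}\label{exm:relay}
Let $w_1,w_2,\dots$ be a real-valued process with any law. At each date $m$ the record $(w_1,\dots,w_m)$ is passed to decision maker $i\equiv m\pmod N$. The relay stops at an unobserved date $\tau$, which is independent of $w$ and has support $\{N,N+1,\dots\}$. A type is the last record received, and we rank it by its length.

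If $i$ holds a record of length $m$ and $j\prec i$, then $j$ holds its initial segment of length $m'$, where $m-N<m'<m$ and $m'\equiv j\pmod N$. This gives (R2). The event $\tau=\max(m,N)$ gives (R3). Thus the prior is ranked, although in general the information is not nested and the beliefs are not purely atomic.\hfill$\Box$
\end{example}

\section{Limits of Decentralized Laws in the Topology of Information}\label{sec:main}

\subsection{Auxiliary Results}

The first lemma identifies the possible limits.

\begin{lemma}\label{lem:limits}
\begin{enumerate}
\item If $\mu_n\to\mu$ in $\Pinf$ and $\lambda_n\in\cN(\mu_n)$, then the sequence $\{\lambda_n\}$ is relatively compact and its limit points lie in $\cN(\mu)$.
\item Suppose that no $\Z_t$ has an isolated point, and let $\lambda\in\cN(\mu)$. Then there are finitely supported priors $\mu_n\to\mu$ in $\Pinf$ and pure profiles whose laws under $\mu_n$ converge to $\lambda$.
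\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:limits}.
\end{proof}

\begin{corollary}\label{cor:value}
Let $u$ be a continuous payoff. If $\mu_n\to\mu$ in $\Pinf$, then
\[
v(u,\mu)\le\liminf_n v(u,\mu_n)\le\limsup_n v(u,\mu_n)\le v^*(u,\mu).
\]
If no $\Z_t$ has an isolated point, then $v(u,\cdot)$ is continuous at $\mu\in\Pinf$ if and only if $v(u,\mu)=v^*(u,\mu)$.
\end{corollary}
\begin{proof}
By approximation by regular maps, $v(u,\mu)$ is the supremum over pure profiles that are continuous $\mu$-almost everywhere. The expected payoff of such a profile converges along $\mu_n$, which gives the first inequality. The last inequality follows from Part 1 of Lemma \ref{lem:limits}. The final statement follows from these inequalities and Part 2.
\end{proof}

\begin{lemma}\label{lem:suff}
If $\mu$ is ranked, then $\cN(\mu)=\cD(\mu)$ for all action spaces.
\end{lemma}
\begin{proof}
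See Appendix \ref{app:suff}.
\end{proof}

For the converse, an apparently much weaker hypothesis is enough. Call $\mu$ \emph{solvable} if, for all finite action spaces and every $\lambda\in\cN(\mu)$, there is a pure profile $\gamma$ such that $\lambda(\{\gamma(z)\}\mid z)>0$ for $\mu$-almost every $z$. In words, any constraints that a non-signaling law meets can be met by a pure profile.

\begin{lemma}\label{lem:nec}
If $\mu$ is solvable, then $\mu$ is ranked.
\end{lemma}
\begin{proof}
See Appendix \ref{app:nec}.
\end{proof}

The proof ranks the types in stages. At each stage we consider what is commonly known among the types not yet ranked. An open mapping argument shows that this common knowledge determines some unranked type with positive probability. Parity constraints allow us to choose that type so that it can occur together with all the ranked types bordering on its common knowledge component. We rank it next and continue by transfinite induction.

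\subsection{Main Results}

\begin{theorem}\label{thm:vorobev}
For arbitrary Polish spaces $\Z_t$ and any $\mu\in\wp(\Z)$, the following are equivalent:
\begin{enumerate}
\item $\mu$ is ranked;
\item $\cN(\mu)=\cD(\mu)$ for all compact metric action spaces;
\item $\cN(\mu)=\cD(\mu)$ for all finite action spaces;
\item $\mu$ is solvable.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:suff} and \ref{lem:nec}, it remains to show that 3 implies 4. Let $\lambda$ be the law of $(z,\gamma(z,\omega))$, with finite action spaces. The realized action profile has positive conditional probability almost surely. By Fubini's theorem, $\gamma(\cdot,\omega)$ is the required profile for almost every $\omega$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that no $\Z_t$ has an isolated point. For $\mu\in\Pinf$, the following are equivalent:
\begin{enumerate}
\item $\mu$ is ranked.
\item For all action spaces, if $\mu_n\to\mu$ in $\Pinf$, $\lambda_n\in\cD(\mu_n)$ and $\lambda_n\to\lambda$, then $\lambda\in\cD(\mu)$.
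\item For all action spaces, $v(u,\cdot)$ is continuous at $\mu$ for every continuous payoff $u$, and $v(u,\mu)$ is attained by a pure profile for every payoff $u$.
\item Statement 3 holds for all finite action spaces.
\end{enumerate}
The implications from 1 to 2, 3 and 4 hold without the assumption on isolated points.
\end{theorem}
\begin{proof}
Statement 1 implies 2 by Part 1 of Lemma \ref{lem:limits} and Lemma \ref{lem:suff}.

Assume 2. Let $u$ be a continuous payoff and $\mu_n\to\mu$. Nearly optimal laws in $\cD(\mu_n)$ are relatively compact and have their limit points in $\cD(\mu)$. Hence $\limsup_n v(u,\mu_n)\le v(u,\mu)$, and Corollary \ref{cor:value} gives continuity. Taking $\mu_n=\mu$ shows that $\cD(\mu)$ is compact. Now let $u$ be any payoff. The map $z\mapsto u(z,\cdot)$ is bounded and measurable into the separable Banach space $C_b(\A)$. So $u$ is a limit of continuous payoffs in the seminorm
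\begin{equation}\label{eq:norm}
\int\max_a|u(z,a)|\,\mu(dz).
\end{equation}
Therefore $\lambda\mapsto\int u\,d\lambda$ is continuous on $\cD(\mu)$ and attains its maximum. This proves 3, and 3 contains 4.

Assume 4, and fix finite action spaces. By Corollary \ref{cor:value}, $v(u,\mu)=v^*(u,\mu)$ for continuous payoffs. Both sides are Lipschitz for \eqref{eq:norm}, so they agree for all payoffs. Given $\lambda\in\cN(\mu)$, let $u$ be the indicator of $\{(z,a):\lambda(\{a\}\mid z)>0\}$. Then $v(u,\mu)=v^*(u,\mu)=1$, and a pure profile attains this value. Thus $\mu$ is solvable, and Lemma \ref{lem:nec} gives 1.
\end{proof}

\subsection{Revisiting the Examples}

In Example \ref{exm:pr}, a type of maximal rank would lie above both types of the other decision maker, in violation of (R2). In Example \ref{exm:rot}, the types that can meet are arranged along doubly infinite paths. A ranking would measurably single out one type of least rank on each path, and this is impossible for an irrational rotation.

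Condition (R3) cannot be dropped when $N\ge3$. Let $(x_1,x_2,x_3)$ be uniform on the three unit vectors of $\mathbb R^3$. The ranks $r_i(0)=i$ and $r_i(1)=4$ satisfy (R1) and (R2). Require the two decision makers of type $0$ to choose different bits. Uniform randomization meets this requirement without signaling, but no pure profile meets it.

\subsection{Relation to Hellwig (1996)}

If $S_1\subset\dots\subset S_N$, then every prior is ranked by the constants $r_i=i$. Theorem \ref{thm:main} then gives Hellwig's maximum theorem for finitely many dates and fixed action sets. Its positive part uses only the maps $\psi_S$ for which $S$ is a union of observation sets, and in the nested case these are Hellwig's maps. The sequences in its negative part converge for all $S$. So the failure at an unranked prior cannot be repaired by conditioning on further sets of coordinates.

\section{Topological Properties of the Set of Ranked Priors}\label{sec:top}

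Continuity of the value alone does not imply that the prior is ranked. The two halves of the maximum theorem separate at a generic prior.

\begin{theorem}\label{thm:generic}
The space $\Pinf$ is Polish. Suppose that no $\Z_t$ has an isolated point and that two of the sets $S_i$ are incomparable under inclusion. Then there is a dense $G_\delta$ set of priors $\mu$ such that:
\begin{enumerate}
\item for all action spaces and all continuous payoffs $u$, we have $v(u,\mu)=v^*(u,\mu)$ and $v(u,\cdot)$ is continuous at $\mu$;
\item $\mu$ is not ranked, and $v(u,\mu)$ is not attained for some bounded Borel payoff $u$ with finite action spaces.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: Polishness} (compare \citealp{pammer}). The range of $\psi_S$ consists of the laws $\nu$ of pairs $(y,\zeta)$ under which $\zeta$ is a function of $y$. These are the laws with
\[
\inf_{g\in C_b(\Z_S)}\int|\zeta(f)-g(y)|\,d\nu=0
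\]
for each $f$ in a countable determining family. The infimum is upper semicontinuous in $\nu$, so the range is a $G_\delta$ set. Hence each $\psi_S$ induces a Polish topology that refines the weak one. The space $\Pinf$ is the diagonal in the product of these spaces, and this diagonal is closed.

\emph{Step 2: Part 1.} Choose a countable subset of $C_b(\Z)$ that is dense in $L^1(\mu)$ for every $\mu$. For instance, take rational combinations of the functions $\min(1,m\,d(\cdot,\Z\setminus O))$, where $m\in\mathbb N$ and $O$ is a finite union of sets from a countable base. Consider the countably many payoffs with action sets $\{1,\dots,q_i\}$ whose sections $u(\cdot,a)$ lie in this subset. Each $v(u,\cdot)$ is lower semicontinuous, so all of them are continuous at the points of one dense $G_\delta$ set.

At such a point, Corollary \ref{cor:value} and density in \eqref{eq:norm} give $v=v^*$ for all payoffs with finite action spaces. For compact action spaces, project each action onto a fine finite net. This preserves the non-signaling property, so $v=v^*$ for all continuous payoffs. Continuity follows from Corollary \ref{cor:value}.

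\emph{Step 3: Part 2.} Let $Q$ be the set of priors under which, for every $t$, the law of $z_t$ given $z_{R\setminus\{t\}}$ is almost surely atomless. The mass that $\zeta\otimes\zeta$ gives to the diagonal is upper semicontinuous in $\zeta$, so $Q$ is a $G_\delta$ set.

Finitely supported priors are dense by Lemma \ref{lem:limits}. Given one, replace each coordinate $z_t$ by a conditionally independent draw from an atomless law that depends only on $z_t$ and is carried by the ball of radius $1/n$ around it. For large $n$ the draw determines $z_t$. The resulting priors lie in $Q$ and converge by Lemma \ref{lem:crit}. Thus $Q$ is dense.

Let $S_i$ and $S_j$ be incomparable, and let $\mu$ be ranked. By (R1) we may assume that $j\prec i$ has positive probability. For $t\in S_j\setminus S_i$, (R2) shows that $z_t$ agrees with a function of the other coordinates with positive probability. Hence $\mu\notin Q$. On the intersection of $Q$ with the set from Step 2, statement 4 of Theorem \ref{thm:main} fails while its continuity part holds. So attainment fails.
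\end{proof}

\section{Relation to Other Problems}\label{sec:relation}

\subsection{Relation to Games of Incomplete Information}

A \emph{continuous game} assigns a continuous payoff $u_i$ to each decision maker. A law $\lambda$ is \emph{obedient} if
\begin{equation}\label{eq:obey}
\int u_i(z,a)\,d\lambda\ge\int u_i\big(z,\delta(x_i,a_i),a_{-i}\big)\,d\lambda
\end{equation}
for every $i$ and every Borel map $\delta:\X_i\times\A_i\to\A_i$. The obedient laws in $\cD(\mu)$ are the outcomes of correlated equilibria of the agent normal form \citep{forges06}.

\begin{corollary}
Suppose that no $\Z_t$ has an isolated point. Then $\mu$ is ranked if and only if, in every continuous game, every limit of Bayes--Nash equilibrium outcomes along a sequence $\mu_n\to\mu$ in $\Pinf$ is an obedient law in $\cD(\mu)$. If $\mu$ is ranked, every continuous game has such a law.
\end{corollary}
\begin{proof}
Equilibrium outcomes are decentralized and obedient. Inequality \eqref{eq:obey} passes to a limit $\lambda$ when $\delta$ is continuous $\lambda$-almost everywhere, and then holds for all $\delta$ by approximation by regular maps. If $\mu$ is ranked, Theorem \ref{thm:main} gives $\lambda\in\cD(\mu)$. Such limits exist, because finitely supported priors are dense and admit equilibria \citep{glicksberg}.

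Conversely, every pure profile is an equilibrium of the game with zero payoffs. Lemma \ref{lem:limits} then gives $\cN(\mu)=\cD(\mu)$, and Theorem \ref{thm:vorobev} applies.
\end{proof}

\subsection{Relation to Sums of Functions of One Variable}

\citet{douglas} and \citet{lind} showed that the sums $g_1(x_1)+g_2(x_2)$ are dense in $L^1$ of a measure exactly when it is extreme among the measures with the same marginals. \citet{ckn} described the sets on which every function is such a sum at every point. We obtain the answer for equality almost everywhere.

\begin{corollary}
Let $N=2$. Then $\mu$ is ranked if and only if every real Borel function $f(x_1,x_2)$ equals $g_1(x_1)+g_2(x_2)$ almost surely, for some real Borel functions $g_1,g_2$.
\end{corollary}
\begin{proof}
Let $\mu$ be ranked. Recursively on the rank, put $g_1(x)=0$ if $J_1(x)=\emptyset$, and $g_1(x)=f(x,c_{12}(x))-g_2(c_{12}(x))$ otherwise. Define $g_2$ symmetrically. As in Appendix \ref{app:suff}, the recursion is well defined after a change of $J_1,J_2$ on null sets. By (R1) and (R2), $f=g_1+g_2$ almost surely.

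Conversely, if $f=g_1+g_2$ takes values in $\{0,1\}$, then $f=\lfloor g_1\rfloor+\lceil g_2\rceil$. Reducing modulo $2$ gives property (H) of Appendix \ref{app:nec}. For $N=2$, that appendix derives the ranking from (H) alone.
\end{proof}

\subsection{Discussion}

Our necessity results allow arbitrary perturbations of the prior. They do not exclude continuity along restricted sequences, such as those in \citet{mw}. Two further questions remain.

\medskip\noindent\textbf{Open Problem 1:} Is there a description, in the style of Definition \ref{def:ranked}, of the priors at which $v=v^*$ for all payoffs? Under the hypotheses of Theorem \ref{thm:generic} they form a residual set.\hfill$\Box$

\medskip\noindent\textbf{Open Problem 2:} What replaces Definition \ref{def:ranked} when there are countably many decision makers? Lemmas \ref{lem:root} and \ref{lem:extend} use the finiteness of $N$.\hfill$\Box$

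\section{Conclusion}\label{sec:conclusion}

In a static team on spaces without isolated points, the limits of decentralized laws under the topology of information are exactly the non-signaling laws. These are all decentralized if and only if the types admit a measurable ranking. This determines the priors at which the method of Hellwig and of Barbie and Gupta yields both existence and continuity for finitely many decision makers. The class is larger than perfect recall, and it requires no densities. It is, however, meager as soon as two observation sets are incomparable.

\appendix

\section{Proof of Lemma \ref{lem:limits}}\label{app:limits}

\emph{Part 1.} The priors are tight and $\A$ is compact, so $\{\lambda_n\}$ is tight. For each coalition $I$, apply Lemma \ref{lem:bg} with $S=\bigcup_{i\in I}S_i$ and $\mathbf Y=\A_I$.

\emph{Part 2.} Projecting each action onto finer and finer finite nets gives non-signaling laws that converge to $\lambda$. By a diagonal argument, we may therefore assume that each $\A_i$ is finite, and we identify it with a cyclic group.

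Let $(z,a)$ have law $\lambda$. Given $(z,a)$, and independently for each $i$, draw $(s_{it})_{t\in S_i}$ uniformly among the elements of $\A_i^{S_i}$ whose sum is $a_i$. Put $s_t=(s_{it})_{i:\,t\in S_i}$. Fix $S\subset R$ and let $I=\{i:S_i\subset S\}$. For $i\notin I$, the variables $s_{it}$ with $t\in S\cap S_i$ are independent and uniform, whatever the value of $a_i$. So $s_S$ is a randomization of $a_I$. Since $\lambda$ is non-signaling, $s_S$ and $z$ are conditionally independent given $z_S$.

Let $q^n_t(z_t)$ be the cell of $z_t$ in the partition generated by the first $n$ sets of a countable base of $\Z_t$. Fix a point in each cell. Because $\Z_t$ has no isolated points, we can encode the pair $(q^n_t(z_t),s_t)$ injectively by a point $z^n_t$ within distance $1/n$ of the point fixed in that cell. Then $z^n$ takes finitely many values and $z^n\to z$. By martingale convergence, for $f\in C_b(\Z)$,
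\[
\E[f(z)\mid z^n_S]\to\E[f(z)\mid z_S,s_S]=\E[f(z)\mid z_S].
\]
By Lemma \ref{lem:crit}, the laws $\mu_n$ of $z^n$ converge to $\mu$ in $\Pinf$. Finally, $a_i=\sum_{t\in S_i}s_{it}$ is a function of $z^n_{S_i}$, and the law of $(z^n,a)$ converges to $\lambda$.\qed

\section{Proof of Lemma \ref{lem:suff}}\label{app:suff}

Let $\lambda\in\cN(\mu)$, and let $k_I(y)$ be the conditional law of $a_I$ given $x_I=y$. The non-signaling property gives
\begin{equation}\label{eq:cons}
\text{for }I\subset I',\text{ the marginal of }k_{I'}(y)\text{ on }\A_I\text{ is }k_I(y_I)\text{ for }\mu_{I'}\text{-almost every }y.
\end{equation}
For $i\notin J$, represent the conditional law of $a_i$ given $(x_{J\cup\{i\}},a_J)=(y,a_J)$ as the law of $g_{iJ}(y,a_J,\xi)$, where $g_{iJ}$ is Borel and $\xi$ is uniform. By \eqref{eq:cons}, the following holds for $\mu_{J\cup\{i\}}$-almost every $y$:
\begin{equation}\label{eq:ext}
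\text{if }a_J\sim k_J(y_J)\text{ is independent of }\xi,\text{ then }\big(a_J,g_{iJ}(y,a_J,\xi)\big)\sim k_{J\cup\{i\}}(y).
\end{equation}

For $x\in\X_i$ with $J=J_i(x)$, define $\hat x\in\X_{J\cup\{i\}}$ by $\hat x_i=x$ and $\hat x_j=c_{ij}(x)$. By (R2) and (R3), for almost every $x$ the event $x_{J\cup\{i\}}=\hat x$ has positive probability given $x_i=x$. Hence
\begin{equation}\label{eq:ac}
\text{if }\mu_{J\cup\{i\}}(Q)=0,\text{ then }\mu_i\{x:J_i(x)=J,\ \hat x\in Q\}=0 .
\end{equation}
The same two conditions give $r_j(\hat x_j)<r_i(x)$ for all $j\in J_i(x)$ and almost every $x$. On the exceptional null set we redefine $J_i(x)=\emptyset$.

Let $\omega=(\omega_0,\omega_1,\dots)$ be independent uniform variables, which can be extracted from a single one. Recursively on $r_i(x)$, define the Borel maps
\[
\gamma_i(x,\omega)=g_{iJ}\big(\hat x,(\gamma_j(\hat x_j,\omega))_{j\in J},\omega_{r_i(x)}\big),\qquad J=J_i(x).
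\]
Then $\gamma_i(x,\omega)$ depends only on $\omega_0,\dots,\omega_{r_i(x)}$.

We claim that for every $I$, and $\mu_I$-almost every $y$ whose coordinates have ranks less than $m$, the law of $(\gamma_i(y_i,\omega))_{i\in I}$ is $k_I(y)$. This is trivial for $m=0$. Assume it for $m$. For almost every $x\in\X_i$ of rank $m$, by \eqref{eq:ac}, the hypothesis applies at $\hat x_J$, and \eqref{eq:cons} and \eqref{eq:ext} apply at $\hat x$. The actions at $\hat x_J$ are independent of $\omega_m$. So the actions at $\hat x_I$ have law $k_I(\hat x_I)$ for every $I\subset J\cup\{i\}$.

Now take $y\in\X_I$ with largest rank $m$. Outside a $\mu_I$-null set, (R1) shows that this rank belongs to a single coordinate $x=y_i$, and (R2) shows that $I\subset J_i(x)\cup\{i\}$ and $y=\hat x_I$. This proves the claim for $m+1$. Taking $I=\{1,\dots,N\}$ gives $\lambda\in\cD(\mu)$.\qed

\section{Proof of Lemma \ref{lem:nec}}\label{app:nec}

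\subsection{Conventions}

We work on $(\Z,\mu)$ and write $P$ for $\mu$. Equalities and inclusions hold up to null sets. Let $\cF_i$ and $\cF_I$ be the $\sigma$-algebras generated by $x_i$ and $x_I$. If $\cG$ is a $\sigma$-algebra on an event $E_0$, then $\cG|E$ is its trace on $E\subset E_0$, and $P(F\mid\cG)$ is computed under $P(\cdot\mid E_0)$. We use the following principle repeatedly.
\begin{enumerate}
\item[(T)] We have $F\cap E_0\subset\{P(F\mid\cG)>0\}$. A $\cG$-measurable statement that holds on $F\cap E_0$ holds on all of $\{P(F\mid\cG)>0\}$.
\end{enumerate}

A \emph{selection} is a family $U=(U_i)_i$ with $U_i\in\cF_i$. We write $\ov U=\bigcup_iU_i$, and call $U$ non-null if $\ov U$ is. The common knowledge of the selected types is the $\sigma$-algebra
\[
\cC(U)=\{E\subset\ov U:\ E\cap U_i\in\cF_i\text{ for all }i\}
\]
on $\ov U$. Three facts are immediate:
\begin{itemize}
\item Variables that are $\cF_i$-measurable on $U_i$ and agree on overlaps paste to a $\cC(U)$-measurable variable.
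\item If $V_i\subset U_i$ for all $i$, then $\cC(U)|\ov V\subset\cC(V)$.
\item If $C\in\cC(U)$, then $U\cap C:=(U_i\cap C)_i$ is a selection and $\cC(U\cap C)=\cC(U)|C$.
\end{itemize}

\subsection{Two Consequences of Solvability}

\begin{lemma}\label{lem:boxes}
A solvable prior has the following properties.
\begin{enumerate}
\item[(H)] Let $U$ be a selection. For $i\ne j$, let $\theta_{ij}=\theta_{ji}$ be an $\cF_{\{i,j\}}$-measurable bit defined on $U_i\cap U_j$. Suppose that $\theta_{ij}+\theta_{jk}=\theta_{ik}$ on $U_i\cap U_j\cap U_k$ for distinct $i,j,k$. Then there are bit-valued Borel maps $h_i$ with $h_i(x_i)+h_j(x_j)=\theta_{ij}$ on $U_i\cap U_j$.
\item[(P)] Let $|I|\ge2$ and $l\notin I$, and let $G\in\cF_I$ and $F\in\cF_l$ be disjoint. Then there are bit-valued Borel maps $h_m$ and $g_m$, $m\in I$, such that $\sum_mg_m\equiv0$, $h_m(x_m)=g_m(x_l)$ on $F$, and $\sum_mh_m(x_m)=1$ on $G$.
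\end{enumerate}
\end{lemma}
\begin{proof}
For (H), let unselected decision makers play $0$. Let the selected ones play one of the two solutions of the equations $a_i+a_j=\theta_{ij}$, each with probability $1/2$. The selected members of a coalition then play one of the two solutions of their own equations with equal probabilities, so the law is non-signaling. Apply solvability.

For (P), let $a_I$ be uniform among the vectors of bits whose sum is the indicator of $G$. The actions of $l$ are the vectors in $\{0,1\}^I$ with sum $0$. Put $a_l=a_I$ on $F$ and $a_l=0$ elsewhere, and give the remaining decision makers a single action. Every proper subvector of $a_I$ is uniform, and a coalition containing $I$ knows whether $G$ holds. A coalition containing $l$ knows whether $F$ holds, and the joint law of the actions is constant on $F$. So the law is non-signaling, and solvability applies.
\end{proof}

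From now on we use only (H) and (P). Property (P) is vacuous when $N=2$.

\subsection{Existence of Atoms}

We need two classical results. The first is the open mapping theorem: a continuous surjective homomorphism between Polish groups is open \citep[Theorem 1.2.6]{bk}. The second is Maharam's lemma \citep[331B]{fremlin}. Let $\cC\subset\cG$ be $\sigma$-algebras in a probability space, and suppose that no non-null $B\in\cG$ satisfies $\cG|B=\cC|B$. Then for each $n$ there is a partition into $n$ sets of $\cG$, each with conditional probability $1/n$ given $\cC$.

\begin{lemma}\label{lem:two}
For $s=1,2$, let $\cG_s$ be a $\sigma$-algebra on a non-null event $E_s$. Put $E=E_1\cap E_2$, let $\cH$ be generated by $\cG_1|E$ and $\cG_2|E$, and let
\[
\cC=\{C\subset E_1\cup E_2:\ C\cap E_s\in\cG_s,\ s=1,2\}.
\]
Suppose that the map $\partial(A_1,A_2)=(A_1\triangle A_2)\cap E$ from $\cG_1\times\cG_2$ to $\cH$ is onto. Then, for some $s$, there is a non-null $B\in\cG_s$ with $\cG_s|B=\cC|B$.
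\end{lemma}
\begin{proof}
Suppose not, and normalize $P(E_1\cup E_2)=1$. Call $A=(A_1,A_2)$ a \emph{primitive} of $\partial A$, and put
\[
\|A\|=P(A_1\mid\cC)+P(A_2\mid\cC).
\]
The kernel of $\partial$ consists of the pairs $(C\cap E_1,C\cap E_2)$ with $C\in\cC$, and such a pair has $\|\cdot\|\ge1$ on $C$. Consequently,
\begin{equation}\label{eq:unique}
\text{if }C_0\in\cC,\ \partial A=\emptyset\text{ and }\|A\|<1\text{ on }C_0,\text{ then }A_1\cap C_0=A_2\cap C_0=\emptyset .
\end{equation}
All primitives of $H\in\cH$ arise from any one of them by passing to complements on a set in $\cC$. So there is a primitive $A(H)$ for which $\|A(H)\|$ is pointwise minimal.

\emph{Step 1.} Modulo null sets, $\cG_1\times\cG_2$ and $\cH$ are Polish groups under $\triangle$, and $\partial$ is a continuous homomorphism. By the open mapping theorem, there is $\delta\in(0,1/3)$ such that every $H$ with $P(H)\le\delta$ has a primitive $A$ with $\E\|A\|<1/3$.

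\emph{Step 2.} By Maharam's lemma, there are finite partitions $\{B_p\}\subset\cG_1$ of $E_1$ and $\{B'_q\}\subset\cG_2$ of $E_2$ whose members have conditional probability at most $\delta$ given $\cC$. Put $H_{pq}=B_p\cap B'_q$. Let $\cH_0$ be the finite family of all unions of sets $H_{pq}$ taken within one row or within one column. Then $P(H\mid\cC)\le\delta$ for $H\in\cH_0$.

We claim that $C_0=\{\|A(H)\|<1/3\text{ for all }H\in\cH_0\}$ is non-null. Otherwise there is a partition $\{C_H\}_{H\in\cH_0}\subset\cC$ with $\|A(H)\|\ge1/3$ on $C_H$. The set $H^*=\bigcup_H(H\cap C_H)$ has probability at most $\delta$. Any primitive $A$ of $H^*$ agrees on $C_H$ with a primitive of $H$, namely the one equal to $A$ on $C_H$ and to $A(H)$ elsewhere. So $\|A\|\ge1/3$ everywhere, which contradicts Step 1.

\emph{Step 3.} If $H$, $H'$ and $H\triangle H'$ belong to $\cH_0$, then \eqref{eq:unique} gives $A(H)\triangle A(H')=A(H\triangle H')$ on $C_0$. Adding the cells of a row one at a time, we obtain
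\[
\mathop{\triangle}_q A(H_{pq})=A(B_p\cap E)=(B_p,\emptyset)\quad\text{on }C_0 .
\]
The last equality again follows from \eqref{eq:unique}, since $(B_p,\emptyset)$ is a primitive of $B_p\cap E$ with $\|\cdot\|\le\delta$. In the same way, $\mathop{\triangle}_pA(H_{pq})=(\emptyset,B'_q)$ on $C_0$. On $C_0$, the symmetric difference of all the pairs $A(H_{pq})$ is therefore $(E_1,\emptyset)$ when computed by rows and $(\emptyset,E_2)$ when computed by columns. This forces $C_0$ to be null, a contradiction.
\end{proof}

\begin{lemma}\label{lem:root}
Assume (H). For every non-null selection $U$, there are an index $i$ and a non-null $B\in\cF_i$ with $B\subset U_i$ and $\cF_i|B=\cC(U)|B$.
\end{lemma}
\begin{proof}
We use induction on the number of non-null sets $U_i$. If there is only one, take it as $B$. Otherwise, say $U_1$ is non-null, and let $U'$ be $U$ with $U_1$ replaced by $\emptyset$. Put
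\[
(E_1,\cG_1)=(U_1,\cF_1|U_1),\qquad(E_2,\cG_2)=(\ov{U'},\cC(U')).
\]
The $\sigma$-algebra $\cC$ of Lemma \ref{lem:two} is then $\cC(U)$.

Given $H\in\cH$, let $\theta_{1j}$ be the indicator of $H$, and let $\theta_{jk}=0$ for $j,k\ne1$. Since $\cG_2|U_j\subset\cF_j$, the bit $\theta_{1j}$ is $\cF_{\{1,j\}}$-measurable on $U_1\cap U_j$. So (H) applies. The variables $h_j(x_j)$, $j\ne1$, paste to a $\cG_2$-measurable bit, which together with $h_1(x_1)$ defines a primitive of $H$. Thus $\partial$ is onto.

Lemma \ref{lem:two} gives $s$ and $B$. If $s=1$, we are done. If $s=2$, then $\cC(U'\cap B)=\cG_2|B=\cC(U)|B$, and we apply the induction hypothesis to $U'\cap B$.
\end{proof}

\subsection{The Extension Step}

Let $W$ be a selection, whose types we call \emph{settled}. Let $U_i$ be the complement of $W_i$, and write $\cC=\cC(U)$. Call a random pair $(y_j,y_k)\in\X_j\times\X_k$ \emph{possible on} an event $E$ if it almost surely avoids, on $E$, each $\mu_{\{j,k\}}$-null set. Every almost sure property of $(x_j,x_k)$ then holds for $(y_j,y_k)$ on $E$.

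We call $W$ \emph{good} if $\ov U$ is null, or if there are sets $D_j\in\cC$ and $\cC$-measurable maps $f_j:D_j\to\X_j$ such that:
\begin{enumerate}
\item[(G1)] $W_j\cap\ov U\subset D_j$, and $x_j=f_j$ on $W_j\cap\ov U$;
\item[(G2)] for $j\ne k$, the pair $(f_j,f_k)$ is possible on $D_j\cap D_k$.
\end{enumerate}
The empty selection is good.

\begin{lemma}\label{lem:extend}
Assume (H) and (P). Let $W$ be good, with $\ov U$ non-null. Then there are a coalition $J$, an index $i\notin J$, a non-null $B\in\cF_i$ with $B\subset U_i$, and $\cF_i$-measurable maps $f_j$, $j\in J$, from $B$ to the settled types of $j$, such that:
\begin{enumerate}
\item[(a)] $B\cap W_j=\emptyset$ for $j\notin J$, and $x_j=f_j$ on $B\cap W_j$ for $j\in J$;
\item[(b)] $P(\bigcap_{j\in J}W_j\mid\cF_i)>0$ on $B$;
\item[(c)] the selection obtained by adding $B$ to $W_i$ is good.
\end{enumerate}
\end{lemma}
\begin{proof}
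\emph{Step 1: Localization.} By (T) we may shrink $D_j$ to $\{P(W_j\mid\cC)>0\}$, and $f_j$ is then a settled type on $D_j$. Choose $J$ and a non-null $C\in\cC$ such that $C\subset D_j$ for $j\in J$ and $C\cap D_j=\emptyset$ for $j\notin J$.

For $K\subset J$, call a non-null selection $V$ \emph{$K$-linked} if $V_m\subset U_m\cap C$ for all $m$,
\[
\cC(V)=\cC|\ov V,\qquad\text{and}\qquad P(W_k\mid\cC(V))>0\text{ on }\ov V\text{ for each }k\in K.
\]
The selection $U\cap C$ is $J$-linked.

Let $V$ be $K$-linked and $j\in K$, and put
\[
V'_m=V_m\cap\{P(W_j\mid\cF_m)>0\}.
\]
We show in Steps 2 and 3 that $V'$ is $(K\setminus\{j\})$-linked. By (T), $V_m\cap W_j\subset V'_m$. In particular $V'$ is non-null.

\emph{Step 2: $\cC(V')=\cC|\ov{V'}$.} Let $\beta$ be a $\cC(V')$-measurable bit. Enlarge $V$ by adding $W_j$ to $V_j$; these two sets are disjoint. Put $\theta_{mj}=\beta$ on $V_m\cap W_j$ for $m\ne j$, and let $\theta$ vanish in all other cases. The hypotheses of (H) hold. The resulting variables $h_m(x_m)$ on $V_m$ paste to a $\cC(V)$-measurable bit $\varphi$, and
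\[
\beta=\varphi+h_j(x_j)=\varphi+h_j(f_j)\quad\text{on }W_j\cap\ov V.
\]
The bit $\beta'=\varphi+h_j(f_j)$ is measurable for $\cC|\ov V$. The event $V'_m\cap\{\beta\ne\beta'\}$ belongs to $\cF_m$ and does not meet $W_j$, so it is null by (T). Hence $\beta=\beta'$ on $\ov{V'}$. This proves one inclusion, and the other always holds.

\emph{Step 3: $P(W_k\mid\cC(V'))>0$ on $\ov{V'}$ for $k\in K\setminus\{j\}$.} Suppose not. By Step 2, there is $C'\in\cC$ such that $C'\cap\ov{V'}$ is non-null and disjoint from $W_k$. Then
\begin{equation}\label{eq:notri}
C'\cap\ov V\cap W_j\cap W_k=\emptyset .
\end{equation}
Start from the selection $(V_m\cap C')_m$, and add $W_j$ in position $j$ and $W_k$ in position $k$. Put $\theta_{mj}=1$ on $V_m\cap C'\cap W_j$ for $m\neq j$, and let $\theta$ vanish in all other cases. The identity required in (H) could fail only on the event in \eqref{eq:notri}. So (H) gives maps $h_m$, and the variables $h_m(x_m)$ on $V_m\cap C'$ paste to a $\cC(V)$-measurable bit $\varphi$ on $\ov V\cap C'$. They satisfy
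\[
h_j(f_j)=\varphi+1\text{ on }W_j\cap\ov V\cap C',\qquad h_k(f_k)=\varphi\text{ on }W_k\cap\ov V\cap C'.
\]
Since $V$ is $K$-linked, (T) extends both identities to all of $\ov V\cap C'$. On the other hand, $h_j(x_j)=h_k(x_k)$ on $W_j\cap W_k$. The types $f_j$ and $f_k$ are settled and form a possible pair on $C$, so $h_j(f_j)=h_k(f_k)$ on $C$. This is a contradiction.

\emph{Step 4: Choice of $B$.} Apply the passage from $V$ to $V'$ once for each $j\in J$, starting from $U\cap C$. We reach a non-null selection $V$ with $\cC(V)=\cC|\ov V$ and $P(W_j\mid\cF_m)>0$ on $V_m$ for all $j\in J$ and all $m$. Lemma \ref{lem:root} gives $i$ and a non-null $B\in\cF_i$ with
\begin{equation}\label{eq:root}
B\subset U_i\cap C,\qquad\cF_i|B=\cC|B,\qquad P(W_j\mid\cF_i)>0\text{ on }B\text{ for }j\in J.
\end{equation}
We have $i\notin J$, because $P(W_i\mid\cF_i)=0$ on $U_i$. The maps $f_j$ are $\cF_i$-measurable on $B$, and (a) follows from (G1).

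Moreover, $(x_i,f_j)$ is possible on $B$ for $j\in J$. Indeed, if $Q$ is $\mu_{\{i,j\}}$-null, then $B\cap\{(x_i,f_j)\in Q\}$ belongs to $\cF_i$ and meets $W_j$ in a null set. By (T) and \eqref{eq:root}, it is null.

\emph{Step 5: Proof of (b).} Write $W_K=\bigcap_{k\in K}W_k$. We show by induction on $|K|$ that $P(W_K\mid\cF_i)>0$ on $B$ for all $K\subset J$. The case $|K|\le1$ is known. Suppose that the claim holds for a nonempty $K$, and let $l\in J\setminus K$. Put
\[
B'=B\cap\{P(W_K\cap W_l\mid\cF_i)=0\},\qquad I=K\cup\{i\},\qquad G=B'\cap W_K .
\]
Then $G\in\cF_I$ is disjoint from $W_l$. Apply (P) with $F=W_l$.

The identity $h_m(x_m)=g_m(x_l)$ holds almost surely when $x_l$ is settled. It therefore holds on $B$ for the possible pairs $(x_i,f_l)$ and $(f_k,f_l)$, $k\in K$. On $G$ we have $x_k=f_k$ for $k\in K$, so
\[
1=\sum_{m\in I}h_m(x_m)=\sum_{m\in I}g_m(f_l)=0\quad\text{on }G.
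\]
Hence $G$ is null. By the induction hypothesis $B'$ is null, which is the claim for $K\cup\{l\}$.

\emph{Step 6: Proof of (c).} By \eqref{eq:root}, $x_i$ agrees on $B$ with a $\cC$-measurable variable $b$. The set $\hat B=\{P(B\mid\cC)>0\}$ lies in $C$, so it is disjoint from $D_i$. Add $\hat B$ to $D_i$ and put $f_i=b$ on it. Then (G1) holds with $W_i\cup B$ in place of $W_i$.

The set $\hat B$ meets $D_j$, $j\ne i$, only for $j\in J$. For such $j$, the pair $(b,f_j)$ is $\cC$-measurable and possible on $B$, and hence on $\hat B$ by (T). So (G2) holds as well. Finally, restrict the sets $D_j$ and the maps $f_j$ to the union of the new, smaller unsettled selection. They are measurable for its common knowledge $\sigma$-algebra, which contains the trace of $\cC$.
\end{proof}

\subsection{Construction of the Ranking}

\emph{Step 1: Limits.} Let $W^1\subset W^2\subset\cdots$ be good selections with data $(D^n_j,f^n_j)$. Let $W$ be their union and $U$ its complement, and suppose that $\ov U$ is non-null. Put $\tilde D^n_j=\{P(W^n_j\mid\cC(U))>0\}$. These sets increase with $n$, and $\tilde D^n_j\subset D^n_j$ by (T). For $n\le n'$, both $f^n_j$ and $f^{n'}_j$ equal $x_j$ on $W^n_j\cap\ov U$, so by (T) they agree on $\tilde D^n_j$. They therefore paste to a $\cC(U)$-measurable map $f_j$ on $D_j=\bigcup_n\tilde D^n_j$. Properties (G1) and (G2) pass to these increasing unions, so $W$ is good.

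\emph{Step 2: Exhaustion.} Start from the empty selection. Apply Lemma \ref{lem:extend} at successor ordinals, and take unions at countable limit ordinals. The number $\sum_iP(W_i)$ increases strictly at each successor. So at some countable ordinal every $W_i$ has probability one.

Represent each of the countably many sets $B$ by a Borel set of types not settled before, and the maps $f_j$ on it by Borel maps into the types settled before. On $B$ define
\[
r_i=1+\max_{j\in J}r_j(f_j),\qquad c_{ij}=f_j\quad(j\in J),
\]
with $r_i=0$ if $J$ is empty. Give $r_i$ and $c_{ij}$ constant values wherever they remain undefined. These maps are Borel, and all ranks are finite.

\emph{Step 3: Verification.} Each stage settles types of only one decision maker. So for $i\ne j$, the types $x_i$ and $x_j$ are almost surely settled at different stages. Suppose that $x_j$ is settled first, and let $B,J,W$ refer to the stage at which $x_i$ is settled. Then the state lies in $B\cap W_j$. By (a), $j\in J$ and $x_j=c_{ij}(x_i)$, and hence $j\prec i$. Thus $\prec$ coincides almost surely with the order of settlement, and (R1) and (R2) hold.

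It follows that $\{j\prec i\}\cap B=W_j\cap B$ for every $j$. By (a) and (b), $J_i(x_i)=J$ on $B$, and (b) is then exactly (R3). Hence $\mu$ is ranked.\qed

\end{document}
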